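# Context-Free Languages of Bounded Order Are Inferable from Positive Samples in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A language has order at most $d$ if it never contains all but one of the vertices of a $(d+1)$-dimensional cube of words. For every fixed $d$ we give a polynomial time algorithm which infers all context-free languages of order at most $d$ from positive samples, without structural information. Its characteristic samples are polynomial in the size and thickness of an arbitrary, possibly ambiguous, grammar for the language. For families closed under a finite form of the control set construction, it follows that inference from polynomial data is possible only if it is also possible in polynomial time.

**Key Words and Phrases:** grammatical inference, positive samples, context-free language, even linear language, control set, test set.

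## 1. Introduction

Mäkinen [15] found two subclasses of even linear languages which can be inferred from positive samples. Following Takada [19], he infers a control set in place of the language, and for his classes the control set is reversible in the sense of Angluin [1]. He points out that much generality is lost by giving up negative samples. We ask how much has to be lost if inference is to remain efficient.

Later results cover further even linear classes [13], function distinguishable languages [6], substitutable and $(k,l)$-substitutable context-free languages [3, 21], and languages substitutable relative to a finite semigroup [14]. These classes rest on rules saying that if three suitably related words are in the language, then so is a fourth. Such a rule shows that a small sample determines the language, and it also tells the algorithm which nonterminals to merge.

We replace the square formed by the four words with a cube of any fixed dimension. Small samples still determine the language, by the method used for test sets of context-free languages [12, 16]. (Cube conditions play a similar role in universal algebra [2].) But the rule no longer says what to merge. The languages can be inherently ambiguous, and the regular ones can have deterministic automata exponentially larger than their grammars.

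Our main result, Theorem 3, is that a grammar can nevertheless be found in polynomial time. It holds for every fixed order, and separately for regular, even linear, linear and context-free grammars. The sample needed is polynomial in the size and thickness of any grammar of the chosen type for the language. Theorem 4 shows that, among families closed under a finite form of the control set construction, unlimited computing time would not make any further family inferable from polynomial data.

We use the characteristic sample model of [10]. Some words of our characteristic samples are chosen so that they encode a grammar, which this model allows. A decoded grammar is only a suggestion, and it is accepted only if the sample proves that its language is contained in the unknown one. Coding alone is not enough, since a language may have too few short words to carry the message. The main work is a structure theorem for such languages (Theorem 2).

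## 2. Notations and preliminaries

The empty word is $\lambda$, and $L_N$ is the set of words of length at most $N$ in $L$. A *context* is a pair $\alpha=(u,v)$ of words. We write $\alpha[z]=uzv$ and multiply contexts so that $(\alpha\beta)[z]=\alpha[\beta[z]]$. A context is *nonempty* if $uv\ne\lambda$.

We consider four *types* of grammars. A context $(u,v)$ is *admissible* for the regular type if $v=\lambda$, and for the even linear type if $|u|=|v|$. Every context is admissible for the linear and context-free types. A grammar of one of the first three types has productions $A\to\alpha[B]$, with $\alpha$ admissible, and $A\to w$, with $w$ a terminal word.

A *typing* is a homomorphism $h$ from words to a finite monoid. Contexts $(u,v)$ and $(u',v')$ are *similar* if $h(u)=h(u')$ and $h(v)=h(v')$. The *plain* typing only distinguishes $\lambda$ from nonempty words. It applies to all alphabets at once, letters being coded in binary. For other typings the alphabet is fixed.

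Throughout, a type, a typing $h$ and an integer $d\ge1$ are fixed, and polynomials may depend on them. We fix $\omega\ge1$ such that $h(u^\omega)=h(u^{2\omega})$ for all $u$.

The *size* of a grammar is the length of its binary encoding. Its *thickness* is the least $t$ such that, whenever a nonterminal derives a word, it derives a word of length at most $t$ with the same value under $h$ (cf. [14]). The usual thickness [5] is the largest length of a shortest word derived from a nonterminal. By removing repetitions along paths of derivation trees one sees that:

- for the plain typing, our thickness is polynomial in the size and the usual thickness;
- for the three linear types, it is polynomial in the size alone.

A reduced grammar is in *normal form* if its productions have the forms $A\to uBv$ with $|u|,|v|\le1$ and $uv\ne\lambda$, $A\to w$ with $1\le|w|\le2$, and, for the context-free type, $A\to BC$. The standard conversion takes polynomial time, preserves the type and the language apart from $\lambda$, and increases the thickness polynomially.

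For a grammar $G$ in normal form, $s\ge2$ denotes the sum of its size and thickness. A word is *short* if its length is bounded by a polynomial in $s$ that does not depend on $G$.

Consider a function from finite sets of words to grammars. A finite set $C\subseteq L$ is a *characteristic sample* of $L$ if the function returns a grammar for $L$ on every finite $E$ with $C\subseteq E\subseteq L$. Put $\|E\|=\sum_{w\in E}(|w|+1)$. A family is *inferable from polynomial data* if, for some function, each of its languages has a characteristic sample $C$ with $\|C\|$ polynomial in the size and thickness of any grammar of the given type for that language. If the function is also computable in polynomial time, the family is *inferable in polynomial time and data* [5, 10].

## 3. Languages of bounded order

A *$k$-cube* consists of a word $z$ and $k$ *sides*. The $i$th side is a pair $\alpha_i^0,\alpha_i^1$ of similar, nonempty, admissible contexts, which may be equal. The *vertices* are the words

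$$w_\varepsilon=\alpha_1^{\varepsilon_1}\alpha_2^{\varepsilon_2}\cdots\alpha_k^{\varepsilon_k}[z],\qquad \varepsilon\in\{0,1\}^k .$$

The cube is *punctured* for $L$ if $w_\varepsilon\notin L$ for exactly one $\varepsilon$. The language $L$ has *order at most $d$* if no $(d+1)$-cube is punctured for it. The order depends on the type and the typing.

For sets of integers, $I<J$ means that every element of $I$ is smaller than every element of $J$. Fix a vertex of a cube and nonempty sets $I_1<\dots<I_q$ of sides. The vertices obtained by switching the sides in unions of these sets form a $q$-cube, as is seen by multiplying consecutive sides together. We call this *grouping*. In particular, a punctured cube contains punctured cubes of all smaller positive dimensions.

Recall that $L$ is *$k$-reversible* if it is regular and $u_1vw,u_2vw\in L$ with $|v|=k$ imply that $u_1v$ and $u_2v$ have the same continuations in $L$. It is *$(k,l)$-substitutable* if any two nonempty words $xz_1y$ and $xz_2y$, with $|x|=k$ and $|y|=l$, that share one context in $L$ share all their contexts.

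**Theorem 1.** For the plain typing:

(a) A $k$-reversible language has order at most $k+1$ for the regular type.

(b) An even linear language whose control set in the universal even linear grammar is $k$-reversible has order at most $k+1$ for the even linear type.

(c) A $(k,l)$-substitutable language has order at most $5\max(k,l)+3$ for every type.

For every type and typing:

(d) The order of a union of $r$ languages of order at most $d$ is bounded in terms of $r$ and $d$.

*Proof.* (a) In a punctured $(k+2)$-cube, keep the $k$ middle sides as in the missing vertex. They contribute at least $k$ letters. Reversibility, applied to the first and last sides, puts the missing vertex in $L$.

(b) The control words of the vertices of an even linear cube form a regular cube, once $z$ is joined to the last side.

(c) Let $m=\max(k,l)$. Among $5m+4$ sides there are $m+2$ with both parts nonempty, or $2m+2$ with only the left part nonempty, or $2m+2$ with only the right part nonempty. Vary the first and the $(m+2)$th of these, and keep all other sides as in the missing vertex. The inner of the two varied sides changes a factor having $m$ fixed letters on each side, and the outer one changes only what lies beyond these letters. Substitutability puts the missing vertex in $L$.

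(d) We use the finite form of the finite unions theorem [11]: if $k$ is large in terms of $r$ and $d$, every $r$-colouring of the nonempty subsets of $\{1,\dots,k\}$ admits sets $I_1<\dots<I_{d+1}$ whose nonempty unions all have one colour. Given a $k$-cube punctured for the union, colour $I$ by one of the languages containing the vertex obtained from the missing one by switching $I$. Grouping gives a $(d+1)$-cube punctured for one of the languages. ∎

By (b) and [15, Theorem 4], almost terminal-fixed languages have order at most 2. The defining conditions of [6] and [14] give order at most 1, for the regular and context-free types respectively, under the typing induced by the distinguishing function or the semigroup.

Two examples show what else is included. The inherently ambiguous language $\{a^ib^jc^k\mid i,j,k\ge1,\ i=j\text{ or }j=k\}$ is a union of two $(1,1)$-substitutable languages, so it has finite order. Over $n$ letters, the words whose last letter does not occur earlier have order at most 2 for the regular type, since a violation involves only two positions. This language has a regular grammar with $O(n^2)$ productions, but its deterministic automaton has exponentially many states.

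We next construct test sets, adapting the method of [12, 16]. Let $G$ be in normal form. We extend it by the following productions, called *shortcuts*.

- For every $A$, and every value of $h$ taken on words derived from $A$, add $A\to w$, where $w$ is a shortest such word.
- For all $A$ and $B$, and every similarity class of contexts $\alpha$ with $A\Rightarrow^+\alpha[B]$, add $A\to\alpha[B]$, where $\alpha$ is a shortest such context.

Shortcuts are short. Indeed, a path from $A$ to $B$ need not repeat a pair consisting of a nonterminal and the class of the context above it, and the subtrees beside the path need at most $s$ letters each.

The *cost* of a word of $L(G)$ is the least number of steps in a derivation of it in the extended grammar. Let $T(G)$ be the set of words of cost at most $4d^2+2d+1$. Then $\|T(G)\|$ is polynomial in $s$.

**Lemma 1.** Every $w\in L(G)\setminus T(G)$ is a vertex of a $(d+1)$-cube whose other vertices belong to $L(G)$, are no longer than $w$, and have smaller cost. Hence, a language of order at most $d$ that contains $T(G)$ contains $L(G)$.

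*Proof.* Consider the tree of the steps of a cheapest derivation of $w$.

Suppose that a path from the root has $2d+3$ steps. Divide its first $2d+2$ steps into consecutive pairs. Each pair, with the subtrees beside it, derives a nonempty admissible context. It can be replaced by one shortcut whose context is similar and no longer. These replacements give the cube.

Suppose next that there are $d+1$ continuing steps all of whose children are terminating steps. This happens only for the context-free type. Write $w=u_0x_1u_1\cdots x_{d+1}u_{d+1}$, where $x_i$ is derived at the $i$th such step. Let $y_i$ be the word of the corresponding shortcut with $h(y_i)=h(x_i)$. The sides $(u_{i-1}x_i,\lambda),(u_{i-1}y_i,\lambda)$ and the word $z=u_{d+1}$ give the cube.

If neither case occurs, the continuing steps lie on at most $d$ paths, with at most $2d+1$ on each. The cost is then at most $2d(2d+1)+1$, so $w\in T(G)$. The last assertion follows by induction on the cost. ∎

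For a grammar $H$ not in normal form, $T(H)$ refers to its normal form. Given $H$ and a finite set $X$, we can decide $T(H)\subseteq X$ in polynomial time. First compute the lengths of the shortcuts by the usual shortest derivation algorithm, with nonterminals annotated by values of $h$. Every shortcut occurs in a derivation of at most three steps, so the answer is negative if one of them is longer than all words of $X$. Otherwise list $T(H)$.

Thus a suggested grammar can be verified from positive samples. It remains to find the grammars to suggest.

## 4. Languages with many short words

We show that a large set of words can carry any message, even when further words are added by an adversary. We use the expanders of Guruswami, Umans and Vadhan [9, Section 3] in the following form.

*There is a constant $a$ such that for all $n\ge2$ and $1\le k\le n$ there is a map $\Gamma_k$, computable uniformly in time polynomial in $n$, with these properties. It assigns to each $n$-bit string a set of at most $n^a$ strings of $m$ bits, where $2^m\le n^a2^{3k/2}$. For every set $Y$ with $|Y|\le2^k$, the union $\Gamma_k(Y)$ of the assigned sets has at least $|Y|$ elements.*

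We identify $m$-bit strings with the elements of the field of order $2^m$, which can be constructed in deterministic polynomial time [18]. The use of quotient sets below is a standard device of additive combinatorics [20].

**Lemma 2.** There are a constant $c$ and an algorithm which, given $n\ge2$ and a set $E$ of bit strings shorter than $n$, lists strings in time polynomial in $n+|E|$, such that the following holds. For every set $W$ of strings shorter than $n$ and every string $\mu$ shorter than $n$, there is $C\subseteq W$ with $|C|\le n^c$ such that, for all $E\supseteq C$, either $\mu$ is listed or $|W|\le(n+|E|)^c$.

*Proof.* Pad strings to length $n$ by appending $10\cdots0$. Put

$$Q_k(Y)=\left\{\frac{u-u'}{v-v'}\ \middle|\ u,u',v,v'\in\Gamma_k(Y),\ v\ne v'\right\}.$$

Then $|Q_k(E)|\le(n^a|E|)^4$. Call a string $\nu$ shorter than $n$ *supported* if $\Gamma_k(\nu)\subseteq Q_k(E)$. For each $k\le n$, the algorithm searches the tree of strings all of whose prefixes are supported. It lists them, stopping after $|Q_k(E)|$ strings.

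We may assume $|W|>2n^{2a}$, since otherwise the second alternative holds. Let $k=\lfloor\log_2|W|\rfloor$. Then $|\Gamma_k(W)|^2\ge2^{2k}>2^m$. So for each field element $\xi$ the map $(u,v)\mapsto u-\xi v$ is not injective on $\Gamma_k(W)^2$. A collision has $v\ne v'$ and gives $\xi=(u-u')/(v-v')$. Thus four words of $W$ suffice to produce any prescribed $\xi$. Choose $C$, with at most $4n^{a+1}$ words, so that $Q_k(C)$ contains $\Gamma_k(\nu)$ for every prefix $\nu$ of $\mu$.

Let $E\supseteq C$. If $|Q_k(E)|\ge2^k$, then $|W|\le2(n^a|E|)^4$. Otherwise at most $|Q_k(E)|$ strings are supported, because a set of $|Q_k(E)|+1$ supported strings would contradict expansion. The search is then complete, and it finds $\mu$. ∎

## 5. Languages with few short words

In this section $G$ is in normal form and $L=L(G)$. Derivation trees have nonterminals at their inner nodes and letters at their leaves. A *cut* is one of the following operations on such a tree.

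(A) A subtree with more than $s$ and at most $2s$ leaves is replaced by a tree with the same root label and at most $s$ leaves.

(B) A node is replaced by a proper descendant with the same label, and at most $s^2$ leaves are lost.

The *piece* of a cut is the set of nodes removed, leaves included. It has at most $3s^2$ elements. Its leaves form one or two nonempty intervals of the word, called the *sites* of the cut. Each site is shortened or deleted, and the total loss of length is at most $s^2$. Cuts with disjoint pieces can be performed in any combination, and adjacent leaves outside the pieces remain adjacent.

**Lemma 3.** If at most $k$ nodes, $k\ge1$, are marked in a derivation tree with more than $8ks^2$ leaves, then there is a cut whose piece has no marked node.

*Proof.* Call a node *heavy* if its subtree contains a marked node or more than $s$ leaves. An unmarked heavy node without heavy children has more than $s$ and at most $2s$ leaves, and gives a cut (A).

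If there is no such node, the tree of heavy nodes has at most $k$ ends. Removing its marked and branching nodes, fewer than $2k$ in all, leaves fewer than $2k$ paths. If one of them has $s+1$ nodes, two of these have the same label. Each step between them contributes at most $s$ leaves, so we get a cut (B).

Otherwise there are at most $2k(s+1)\le4ks$ heavy nodes. Each is a leaf or has at most $2s$ leaves under its children that are not heavy. The tree then has at most $8ks^2$ leaves. ∎

Put $p=s^3$. A *window* is an occurrence of a factor of length $3p$. It is *periodic* if it has a period at most $p$, and *aperiodic* otherwise.

**Lemma 4.** There are polynomials $R$ and $K$ in $s$ such that, if $|L_R|<2^s$, then every word of $L$ has fewer than $K$ aperiodic windows.

*Proof.* Put $k=6sp+3s^3$, $R=8ks^2$ and $K=2s(R+3p+2)$. Suppose that $w\in L$ has $K$ aperiodic windows. Choose $2s$ disjoint ones, each preceded by a *gap* of more than $R$ letters reaching back to the previous chosen window or to the beginning of $w$. Mark their leaves in a derivation tree of $w$, and call all gaps *fresh*.

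Repeat the following until $s$ cuts have been reserved. Take a cut whose piece is unmarked. If it has no site in a fresh gap, perform it. Otherwise *reserve* it: leave it unperformed, mark its piece, and let the gaps containing its sites cease to be fresh.

At most $k$ nodes are ever marked. While fewer than $s$ cuts are reserved, some gap is fresh and still has more than $R$ letters, so Lemma 3 supplies the next cut. The process ends because every cut performed shortens the word. Afterwards, perform cuts with unmarked pieces until the word has at most $R$ letters.

Each subset of the reserved cuts now gives a word of $L_R$. Compare two different subsets, and consider the last reserved cut on which they differ. It has a site in a gap where no earlier reserved cut has one, so this gap has different lengths in the two words. Take the first gap with different lengths. The window after it starts at different positions in the two words, and the positions differ by at most $s\cdot s^2=p$. If the words were equal, this window would be periodic. Hence $|L_R|\ge2^s$. ∎

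A word of length at least $q+q'$ with periods $q$ and $q'$ has period $\gcd(q,q')$ [7]. Therefore two consecutive periodic windows have the same least period $q$, and the first determines the second. A *run* is a maximal sequence of consecutive periodic windows; we use the same name for the factor they cover. A run cycles through $q$ distinct windows.

We can *lengthen* a run by any multiple of $q$, by inserting a word that continues the period at any position between its first and last windows. The result does not depend on the position. It has the same aperiodic windows and the same runs, except for the length of this run. In particular, different vectors of lengthenings give different words.

A *pattern* is an expression built from words by concatenation and by the operation $P\mapsto\pi^*[P]$, where $\pi$ is a nonempty admissible context, called a *loop*. For the three linear types we require the form $\alpha_0\pi_1^*\alpha_1\cdots\pi_k^*[z]$ with admissible $\alpha_i$. If $P$ has $k$ loops and $e\in\mathbb N^k$, then $P(e)$ is the word obtained by replacing $\pi_j^*$ with $\pi_j^{e_j}$. The set $L(P)$ of these words has an obvious grammar of the given type, which we identify with $P$. Its thickness is polynomial in the length of $P$, since exponents can be reduced below $2\omega$ without changing values of $h$.

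**Theorem 2.** There is a polynomial $N=N(s)$ with the following property. If $L$ has order at most $d$ and $|L_N|<2^s$, then every $w\in L$ belongs to $L(P)$ for a pattern $P$ such that

(i) $L(P)\subseteq L$;

(ii) the number $k$ of loops satisfies $s^k\le|L_N|$;

(iii) $P(1,\dots,1)$ and all words of $T(P)$ have length at most $N$.

*Proof.* We shall choose $N\ge R$, so the bound $K$ of Lemma 4 applies. If $|w|<3p$, take $P=w$. Otherwise we proceed in three steps. The first follows the plan of proofs of Parikh's theorem [17], and the last uses an exchange argument like that of [4].

*Step 1: shrinking the tree.* Take a derivation tree of $w$. Mark the leaves of all aperiodic windows, and of the first and last windows of every run. There are at most $K$ runs. For the three linear types, also mark the lowest inner node, which excludes cuts (A).

Consider a cut with an unmarked piece. Each of its sites lies between the first and last windows of a run. Call the cut *rough* if it creates an aperiodic window, and *smooth* otherwise. After a smooth cut, each run concerned is still a run with the same first and last windows, so it has been shortened by a multiple of its period. The *vector* of a smooth cut lists the amounts by which the runs are shortened. It has one or two nonzero entries, each at most $s^2$. Hence there are polynomially many possible vectors.

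Put $D=2\omega(d+1)$. As long as there is a cut with an unmarked piece, take one and do the following.

- If it is rough, or if fewer than $2D+1$ smooth cuts with its vector have been reserved, reserve it. Mark its piece and the $3p$ leaves on each side of each of its sites.
- Otherwise perform it.

Only smooth cuts are performed, so the initial marks keep their meaning. The windows created by a reserved cut consist of new letters and of the marked letters around its sites. Also, the sites of different reserved cuts are separated by at least $3p$ letters. Thus each reserved cut creates its own windows, whichever other cuts are performed.

In particular, performing all the rough reserved cuts would give a word of $L$ with at least one aperiodic window for each of them. So fewer than $K$ rough cuts are reserved. The number of marked nodes therefore stays polynomial, and by Lemma 3 the process ends with a short word.

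Let $V$ be the set of vectors for which $2D+1$ cuts were reserved. Every cut performed has its vector in $V$. For each $v\in V$, now perform $2D$ or $2D+1$ of the reserved cuts with vector $v$, so that the total number performed with that vector is even. Let $z$ be the resulting short word, and let $z\langle f\rangle$ denote $z$ with its runs lengthened by the vector $f$. Then

$$w=z\Big\langle 2\sum_{v\in V}e_vv\Big\rangle\quad\text{for some }e\in\mathbb N^V. \tag{1}$$

Undoing reserved cuts shows that

$$z\Big\langle 2\sum_{v\in V}c_vv\Big\rangle\in L\quad\text{for all }c\in\{0,\dots,D\}^V. \tag{2}$$

*Step 2: inserting loops.* For each $v\in V$ choose one of the reserved cuts just performed with vector $v$. Let $y$ be the factor of $z$ derived at the node now standing at the place of this cut. For a cut (A), the left end of $y$ lies in the run that was shortened. For a cut (B), each deleted site was at the corresponding end of $y$.

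Define a loop $\pi_v$ whose parts continue the periods at these ends of $y$, with the following lengths.

- If the cut has two sites in the same run $i$, both parts have length $v_i$.
- Otherwise, a part corresponding to a site in run $i$ has length $2v_i$, and a part corresponding to no site is empty.

Replacing $y$ by $\pi_v[y]$ lengthens the runs by $2v$. The loop is admissible. Indeed, for the regular type the cut has only a left site, and for the even linear type it deletes two sites of equal length.

The chosen factors come from one tree, so they are nested or disjoint. Replacing each $y$ by $\pi_v^*[y]$ therefore gives a short pattern $P_0$ of the given type, with $P_0(c)=z\langle2\sum c_vv\rangle$.

We claim that $L(P_0)\subseteq L$. If all exponents but one are fixed, the words of $P_0$ have the form $\gamma\pi^j[x]$ with $\gamma$ admissible. For $j\ge D$, consider the $(d+1)$-cube with all sides $\pi^{2\omega},\pi^\omega$, the first side being multiplied on the left by $\gamma\pi^{j-D}$. One vertex is $\gamma\pi^j[x]$, and all the others have smaller exponents. So if the words with $j\le D$ are in $L$, then all of them are. Starting from (2) and treating the loops one at a time proves the claim.

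*Step 3: reducing the number of loops.* Choose the lexicographically least $e$ satisfying (1), and put $J=\{v\in V\mid e_v\ge s\}$. Obtain $P$ from $P_0$ by replacing $\pi_v^*$ with $\pi_v^{e_v}$ for every $v\notin J$. Then $P$ is short and $w\in L(P)\subseteq L$.

The sums $\sum_{v\in J}c_vv$, for $c\in\{0,\dots,s-1\}^J$, are distinct. For if $c$ and a lexicographically smaller $c'$ had the same sum, then $e-c+c'$ would be a smaller nonnegative solution of (1). Hence the corresponding words $P(c)$ are $s^{|J|}$ distinct short words of $L$.

None of the polynomial bounds obtained depends on $N$. We can therefore choose $N\ge R$ to bound the lengths of these words and of the words in (iii). ∎

## 6. The inference algorithm

Let $N=N(s)$ be as in Theorem 2. Let $n=n(s)$ be a polynomial exceeding $s$ and the code length of every word of length at most $N$ over the letters of a grammar of size at most $s$.

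Given a sample $E$, the algorithm does the following for each $s=2,\dots,\|E\|$, with $M=(n+|E|)^c$ and $c$ as in Lemma 2.

1. Start with $X=E_N$. Whenever all vertices but one of a $(d+1)$-cube are in $X$ and the remaining one has length at most $N$, add it to $X$. Stop when nothing can be added or $|X|>M$.
2. Form the following *candidates*, keeping only grammars of the given type:
   - the grammars whose codes are listed by Lemma 2, applied to the words of $E$ with codes shorter than $n$;
   - all grammars of size at most $\log_2M$;
   - all patterns $P$ with $P(1,\dots,1)\in X$ whose number $k$ of loops satisfies $s^k\le M$.
3. Put each candidate $H$ in normal form, and accept it if $T(H)\subseteq E\cup X$.

The output is a grammar for the union of $E$ and the languages of all accepted candidates.

**Theorem 3.** For every fixed type, typing and $d$, the languages of that type with order at most $d$ are inferable from positive samples in polynomial time and data. The output is a grammar of the same type. Its language contains the sample and is contained in every language of order at most $d$ that contains the sample.

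*Proof.* We first bound the running time. The numbers $N$, $n$ and $M$ are polynomial in $\|E\|$. In step 1, a cube is determined by two opposite vertices together with their factorizations. Since $d+1\ge2$, these can be taken from $X$, so there are polynomially many cubes to try.

A pattern with $k$ loops is obtained from $P(1,\dots,1)$ by inserting $4k$ delimiters of four kinds, and $k\le N$. Each word of $X$ thus gives at most $(20N)^{4k}=s^{O(k)}=M^{O(1)}$ patterns with $k$ loops. The remaining operations take polynomial time by Section 3 and Lemma 2.

If a language of order at most $d$ contains $E$, then it contains every $X$. By Lemma 1 it contains the languages of all accepted candidates. This proves the last assertion.

It remains to give a characteristic sample for a language $L$ of order at most $d$. Vertices of cubes are nonempty, so $\lambda$ has no effect on the order, and it can simply be put in the sample when needed. We may thus assume $L=L(G)$ with $G$ in normal form. Let $s$ be the sum of its size and thickness. The sample $C$ has three parts.

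- The first is $T(G)$.
- The second is the set given by Lemma 2 for $W=L_N$, with the code of $G$ as the message.
- The third ensures that $\|C\|\ge s$ or $C=L$. If $L$ has a word of length at least $s$, mark $s$ of its leaves and apply Lemma 3 repeatedly to obtain a short one. Otherwise take $s$ words of $L$, or all of them if there are fewer.

Then $\|C\|$ is polynomial in $s$. Let $C\subseteq E\subseteq L$. If $C=L$, there is nothing more to prove. Otherwise the algorithm tries the correct value of $s$.

If $G$ is a candidate, it is accepted because $T(G)\subseteq E$, and the output generates $L$. Suppose that $G$ is not a candidate. Then Lemma 2 gives $|L_N|\le M$. Also $M<2^s$, since $G$ has size at most $s$. As $X\subseteq L_N$, step 1 runs to completion, and Lemma 1 gives $X=L_N$ by induction on the cost.

Now Theorem 2 applies. Every pattern it provides is a candidate and is accepted, by (i)–(iii). These patterns cover $L$. ∎

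**Corollary 1.** The languages in Theorem 3 are identifiable in the limit [8] from positive samples, with polynomial updating time and without ever conjecturing a word outside the unknown language.

*Proof.* Keep the current grammar while it generates all words seen, and otherwise run the algorithm again. An incorrect conjecture is a proper subset of the language and is eventually abandoned. Once a characteristic sample has appeared, any new conjecture is correct and is kept. ∎

## 7. Families closed under traces

A $k$-cube can be regarded as a linear grammar with productions $a_{i,0}$ and $a_{i,1}$ for its $i$th side. Let $F=\{\varepsilon\mid w_\varepsilon\in L\}$. The control set selecting the words of $L$ in this grammar is

$$\{a_{1,\varepsilon_1}\cdots a_{k,\varepsilon_k}\mid\varepsilon\in F\}.$$

For the regular type we call this the *trace* of $L$ on the cube. For the other types each production is recorded on both sides, and the trace is

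$$\{a_{1,\varepsilon_1}\cdots a_{k,\varepsilon_k}\,b_{k,\varepsilon_k}\cdots b_{1,\varepsilon_1}\mid\varepsilon\in F\}.$$

All these letters are distinct. In this section the typing is plain. For example, a family of regular languages is closed under traces if it is closed under inverse nonerasing homomorphisms and under intersection with Szilard languages of linear grammars.

**Theorem 4.** For a family of languages of a given type that is closed under traces, the following are equivalent.

(a) It is inferable from positive samples in polynomial time and data.

(b) It is inferable from polynomial data by some function, computable or not.

(c) The orders of its languages are bounded.

Moreover, for each $d\ge1$, the family of all languages of the type with order at most $d$ is closed under traces.

*Proof.* Clearly (a) implies (b), and (c) implies (a) by Theorem 3.

Suppose that the orders are unbounded. For any $k$, take a $k$-cube punctured for a language of the family. Let $U_k$ be the trace with $F=\{0,1\}^k$. Interchanging the two contexts of suitable sides shows that $U_k\setminus\{x\}$ is in the family for every $x\in U_k$. Making both contexts of every side agree with a vertex in the language shows that $U_k$ is in the family.

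If a characteristic sample of $U_k$ omitted $x$, then on the input $U_k\setminus\{x\}$ the output would have to generate both $U_k$ and $U_k\setminus\{x\}$. So this sample has $2^k$ words. But $U_k$ has a grammar of the given type with size and thickness polynomial in $k$. Hence (b) fails.

For the last assertion, let $U$ be a trace of $L$, and take a $q$-cube punctured for $U$, with $q\ge2$. Let $x$ be the vertex opposite to the missing one. Then $x$ and all its neighbours are in $U$.

All words of $U$ have the same length, and each letter can occur in only one position. So for $i<q$, switching the $i$th side of $x$ does not move the letters of the next side. The two contexts of the $i$th side therefore have parts of the same lengths. It follows that the positions are divided into $q$ fixed nested regions, the last including the central word, and each side affects only its own region.

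Let $I_i$ be the set of indices $j$ for which $\varepsilon_j$ changes when the $i$th side of $x$ is switched. It is nonempty because the cube is punctured. All letters with an index in $I_i$ lie in the $i$th region, so $I_1<\dots<I_q$. Grouping the original cube by these sets gives a $q$-cube punctured for $L$. ∎

Without the closure assumption, (b) does not imply (a). Let $f$ be a function on bit strings with $2^{|y|}\le f(y)<2^{|y|+1}$, and consider the finite languages

$$\{\#y\}\cup\{a^i\mid1\le i\le f(y)\}.$$

They have context-free grammars of size and thickness polynomial in $|y|$, and the single word $\#y$ identifies the language. Suppose that they were inferable in polynomial time and data. For long $y$, the word $\#y$ and the powers of $a$ up to a suitable polynomial length would form a positive sample containing the characteristic one. The longest word of the resulting grammar would have length $f(y)$, and this length can be computed from the grammar in polynomial time. So $f$ would be computable in polynomial time, which need not be the case.

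## 8. Concluding remarks

For families closed under traces, bounded order is exactly the restriction needed for efficient inference from positive samples. Under this restriction, neither evenness, determinism, unambiguity nor knowledge of the derivations is required.

The restriction does exclude natural languages. For the plain typing the Dyck language over $a,b$ has infinite order, as is shown by the cubes with sides $(ab,ab),(a,b)$ and central word $ba$. Theorem 4 says nothing about families that are not closed under traces.

The polynomials in Theorem 3 have high degree, and the output need not be a smallest grammar. The theorem also gives no bound for randomly drawn samples. We leave open whether it extends to multiple context-free grammars.
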